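# When is the sample variance efficient in nonparametric regression with repeated measurement data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $m$ measurements at each design point, the average of the within-point sample variances estimates the residual variance whatever the mean function may be. We determine when this estimator is efficient in the local asymptotic minimax sense. The mean function is arbitrary, $m$ is fixed, and the errors are i.i.d. from an unknown law with a finite fourth moment. For $m=2$ the estimator is always efficient, and for $m\ge4$ it is efficient only at normal laws. For $m=3$ it is efficient exactly when the error is a centred linear combination of a normal variable and an independent variable that is Poisson, Meixner with angle $\pi/6$, or from an explicit lattice family arising from elliptic functions. In all other cases it is beaten by a single unbiased estimator that is asymptotically never worse. If the error characteristic function vanishes on no interval, that estimator attains the efficiency bound, and the Fisher information of the errors determines its gain as $m$ grows.

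KEY WORDS: Characterization of distributions; Elliptic function; Local asymptotic minimax; Neyman–Scott problem; Repeated measurements; Residual variance.

## 1 Introduction

Suppose that $m\ge2$ responses are recorded at each of $n$ distinct design points,

$$Y_{ij}=f(x_i)+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m. \tag{1}$$

The function $f$ is unknown, and the errors are i.i.d. from an unknown law $F$ with mean zero, variance $\sigma^2$ and a finite fourth moment. The target is $\sigma^2$, with $m$ fixed and $n\to\infty$.

Dai, Ma, Tong & Zhu (2015) proposed three estimators for this model. The simplest is the sample variance estimator $\hat\sigma_1^2=n^{-1}\sum_i s_i^2$, where $s_i^2$ is the sample variance at $x_i$. It is unbiased for every $f$, and $n$ times its mean squared error (MSE) equals

$$W_m(F)=\frac{\mathrm{Var}(\varepsilon^2)}{m}+\frac{2\sigma^4}{m(m-1)}. \tag{2}$$

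For smooth $f$ and an equally spaced design, their sequencing estimator removes the second term. They also showed that the first term is then the efficiency bound, extending Tong, Ma & Wang (2013). They retained $\hat\sigma_1^2$ as the robust choice, since it needs no assumption on $f$. Is the second term in (2) the unavoidable price of that robustness?

With $f$ unrestricted, (1) is the problem of Neyman & Scott (1948) with an unknown error law. Hsu (1938) studied optimality among quadratic unbiased estimators. Wu, Stute & Zhu (2012) obtained the variance $\mathrm{Var}(\varepsilon^2)$ per observation in mixed models whose group sizes grow. For a fixed number of replicates, Kotlarski (1967) and Hall & Yao (2003) used the independence of the errors to identify and estimate their law. None of these works decides whether $\hat\sigma_1^2$ can be improved for fixed $m$. The closest result in spirit is that of Kagan, Linnik & Rao (1965), who characterized the normal law by an optimality property of the mean of three or more observations.

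We answer the question for every error law with a finite fourth moment. The answer depends on whether $m=2$, $m=3$ or $m\ge4$. For triplicates, efficiency turns out to be equivalent to a functional equation that goes back to Frobenius & Stickelberger (1880). The same equation governs factorized ground states in the quantum three-body problem (Sutherland 1975, Calogero 1975). Its solutions were found by Buchstaber & Perelomov (1996) and Braden & Byatt-Smith (1999). Its role in variance estimation, and the list of probability laws that solve it, are to our knowledge new.

Section 2 states the characterization and constructs the improved estimator. Section 3 gives the lower bound, and Section 4 measures the improvement. Section 5 treats unbalanced data, and Section 6 concludes. Technical proofs are in the Appendices.

## 2 Main Results

Let $\mathcal F$ be the class of laws with mean zero, positive variance and a finite fourth moment. Let $d$ be the Wasserstein distance of order four. Thus $d(G,F)\to0$ means weak convergence together with convergence of fourth moments. In the manner of Koshevnik & Levit (1976), define the local risk of a sequence of estimators by

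$$\mathcal R(\hat\sigma^2,F)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{G\in\mathcal F:\,d(G,F)<\delta}\ \sup_f\ nE_{f,G}(\hat\sigma^2-\sigma_G^2)^2, \tag{3}$$

where $f$ ranges over all functions. An estimator is *efficient at $F$* if no other has a smaller local risk at $F$. Since $W_m$ is continuous, $\mathcal R(\hat\sigma_1^2,F)=W_m(F)$.

Let $\boldsymbol\varepsilon=(\varepsilon_1,\ldots,\varepsilon_m)^T$ be the errors at one design point, with residual vector $\boldsymbol R=(\varepsilon_j-\bar\varepsilon)_{j\le m}$ and sample variance $S$. Then

$$S-\sigma^2=\frac1m\sum_j(\varepsilon_j^2-\sigma^2)-\frac{2}{m(m-1)}\sum_{j<k}\varepsilon_j\varepsilon_k. \tag{4}$$

Let $\phi$ be the characteristic function of $F$. Put $H=\{t\in\mathbb R^m:\sum_jt_j=0\}$ and $\Phi(t)=\prod_j\phi(t_j)$.

### 2.1 Sample Variance Method

Let $\mathcal E$ consist of the nondegenerate laws of $\tau Z+c(X-EX)$. Here $\tau\ge0$, $c\in\mathbb R$, $Z$ is standard normal, and $X$ is independent of $Z$. The moment generating function of $X$ is one of

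$$\exp\{\alpha(e^z-1)\}, \tag{5}$$

$$\left\{\frac{\cos(\pi/6)}{\cos(z+\pi/6)}\right\}^{\alpha}, \tag{6}$$

$$\prod_{l=0}^\infty\left\{\frac{(1-q^{3l+1})(1-q^{3l+2})}{(1-q^{3l+1}e^{z})(1-q^{3l+2}e^{-z})}\right\}^{\alpha}, \tag{7}$$

where $\alpha>0$ and $0<q<1$.

**Theorem 1.** *Let $F\in\mathcal F$.*

*(i) If $m=2$, then $\hat\sigma_1^2$ is efficient at $F$.*

*(ii) If $m=3$, then $\hat\sigma_1^2$ is efficient at $F$ if and only if $F\in\mathcal E$.*

*(iii) If $m\ge4$, then $\hat\sigma_1^2$ is efficient at $F$ if and only if $F$ is normal.*

Formula (5) is the Poisson law. Formula (6) is a Meixner law (Morris 1982) with one particular angle. For $\alpha=1$ its density is proportional to $e^{\pi x/6}/\cosh(\pi x/2)$.

Formula (7) describes a signed sum of independent negative binomial variables. For $\alpha=1$ it has a combinatorial meaning. Draw an integer partition with probability proportional to $q$ raised to its size, so that the multiplicities of the parts are independent and geometric. Then $X$ is the number of parts congruent to 1 modulo 3, minus the number congruent to 2.

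Every law in $\mathcal E$ is infinitely divisible, so its characteristic function has no zeros. The only symmetric members of $\mathcal E$ are the normal laws.

### 2.2 Transposition Method

Stack the responses from $m$ design points as the rows of a square table, and remove its row and column means. The result is free of $f$. Because the errors are i.i.d., it also has the same law as its transpose. This symmetry supplies unbiased estimators of zero, which we use as control variates.

#### 2.2.1 Control Variates

Let $\mathcal M$ be the set of real $m\times m$ matrices whose row and column sums all vanish. For $T\in\mathcal M$ with rows $r_a$ and columns $c_a$, and for $y_1,\ldots,y_m\in\mathbb R^m$, define

$$k_T(y_1,\ldots,y_m)=\exp\Big(\mathrm i\sum_a r_a^Ty_a\Big)-\exp\Big(\mathrm i\sum_a c_a^Ty_a\Big). \tag{8}$$

Evaluate $k_T$ at the response vectors $\boldsymbol Y_i$ of $m$ distinct design points. Its value does not involve $f$. Its mean is zero, since both terms have expectation $\prod_{a,j}\phi(T_{aj})$. The influence function of the corresponding U-statistic is

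$$h_T(y)=\sum_a\Big\{e^{\mathrm ir_a^Ty}\prod_{a'\ne a}\Phi(r_{a'})-e^{\mathrm ic_a^Ty}\prod_{a'\ne a}\Phi(c_{a'})\Big\}. \tag{9}$$

Let $\mathcal C$ be the closed span in $L^2$ of the real and imaginary parts of $h_T(\boldsymbol\varepsilon)$, $T\in\mathcal M$, and put

$$V_m(F)=\min_{h\in\mathcal C}E(S-\sigma^2-h)^2\le W_m(F). \tag{10}$$

#### 2.2.2 The Estimator and Its Asymptotic MSE

As in Chamberlain (1987), we approach the optimum through a growing set of moment conditions. Enumerate the real and imaginary parts of $k_T$, for rational $T\in\mathcal M$, as $k_1,k_2,\ldots$. Let $h_1,h_2,\ldots$ be the matching parts of $h_T$. Put $n_0=\lceil n^{1/2}\rceil$, $N=n-n_0$ and $b=\lceil\log n\rceil$, and suppose that $N\ge m$.

(i) Form $\hat h_l$ by replacing $\Phi(t)$ in (9) with $n_0^{-1}\sum_{i\le n_0}\exp(\mathrm it^T\boldsymbol Y_i)$.

(ii) Let $\hat{\boldsymbol\beta}$ minimize $\sum_{i\le n_0}\{s_i^2-\sum_{l\le b}\beta_l\hat h_l(\boldsymbol Y_i)\}^2$ subject to $\|\boldsymbol\beta\|\le b$. In case of ties take the minimizer of least norm.

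(iii) Let $U_l$ be the average of $k_l$ over all ordered $m$-tuples of distinct design points with indices above $n_0$.

The transposition estimator is

$$\hat\sigma_{\rm tr}^2=\frac1N\sum_{i>n_0}s_i^2-\sum_{l\le b}\hat\beta_lU_l. \tag{11}$$

**Theorem 2.** *For every $F\in\mathcal F$, the estimator $\hat\sigma_{\rm tr}^2$ is unbiased, its law does not depend on $f$, and $\mathcal R(\hat\sigma_{\rm tr}^2,F)\le V_m(F)$.*

**Theorem 3.** *For $F\in\mathcal F$, we have $V_m(F)=W_m(F)$ if and only if $m=2$, or $F$ is normal, or $m=3$ and $F\in\mathcal E$.*

The proof of Theorem 3 reduces equality, for $m\ge3$, to the equation

$$\Big\{\sum_j\psi'(t_j)\Big\}^2=\sum_jB(t_j),\qquad t\in H, \tag{12}$$

where $\psi=\log\phi$ and $B$ is an unknown function. For $m=3$, the generic solution has $\psi''$ equal to a Weierstrass function shifted by a third of a period. This explains both the angle in (6) and the modulus in (7).

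## 3 Optimal Bound for Estimating $\sigma^2$

The next result shows that transposition extracts all the available information.

**Theorem 4.** *Let $F\in\mathcal F$. If $m\ge3$, assume that $\phi$ vanishes on no interval. Then every sequence of estimators satisfies $\mathcal R(\hat\sigma^2,F)\ge V_m(F)$. Consequently $\hat\sigma_{\rm tr}^2$ is efficient at $F$.*

The condition allows isolated zeros, and it holds whenever $F$ has a moment generating function. No density is required.

Theorem 1 now follows, with no condition on $\phi$. Outside the cases listed in Theorem 3, Theorem 2 gives $\mathcal R(\hat\sigma_{\rm tr}^2,F)<W_m(F)$. Within those cases, either $m=2$ or $\phi$ has no zeros, so Theorem 4 gives the lower bound $V_m(F)=W_m(F)$.

## 4 Size of the Improvement

Let $I$ be the Fisher information of $F$ for location, with $I=\infty$ if $F$ has no absolutely continuous density.

**Theorem 5.** *Let $F\in\mathcal F$.*

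*(i) For every $m\ge2$,*

$$W_m(F)-V_m(F)\le\frac{2(\sigma^2-1/I)^2}{m(m-1)}.$$

*(ii) If $\phi$ vanishes on no interval, then $m(m-1)\{W_m(F)-V_m(F)\}\to2(\sigma^2-1/I)^2$ as $m\to\infty$.*

*(iii) If $m\ge3$ and $F$ is the law of $\pm1+\tau Z$ with an independent fair sign, then $V_m(F)/W_m(F)\to0$ as $\tau\to0$.*

Under the condition in (ii), the removable fraction of the second term in (2) therefore tends to $\{1-1/(\sigma^2I)\}^2$, and it never exceeds this value. The limit is $1/4$ for Laplace errors and $1$ for uniform or exponential errors. Part (iii) shows that the sample variance can be arbitrarily inefficient already for triplicates with a smooth error density.

## 5 Unbalanced Repeated Measurements

Now let there be $m_i$ responses at $x_i$. Dai et al. (2015) used the pooled estimator

$$\tilde\sigma_1^2=\frac{\sum_i(m_i-1)s_i^2}{\sum_i(m_i-1)}.$$

Efficiency is again defined through (3). The exceptional laws disappear as soon as group sizes are mixed.

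**Theorem 6.** *Suppose that the $m_i$ are bounded, that the proportion of design points with $m_i=k$ tends to $p_k$, and that $p_k>0$ for at least two values $k\ge2$. Then $\tilde\sigma_1^2$ is efficient at $F\in\mathcal F$ if and only if $F$ is normal.*

## 6 Conclusion

The excess variance of the sample variance method is the true price of an arbitrary mean function in three cases only: duplicates, normal errors, and triplicates with errors from $\mathcal E$. Otherwise, comparisons across design points remain informative even when the values of $f$ are unrelated.

The improvement relies on the errors being i.i.d., whereas $\hat\sigma_1^2$ is unbiased under weaker assumptions. Our results are asymptotic, and we have not studied how to choose the matrices $T$ in small samples. When $m\ge3$ and $\phi$ vanishes on an interval, we have shown that $\hat\sigma_1^2$ is inefficient but have not determined the exact bound.

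## References

Braden, H. W. and Byatt-Smith, J. G. B. (1999). On a functional differential equation of determinantal type, *Bulletin of the London Mathematical Society* **31**: 463–470.

Buchstaber, V. M. and Perelomov, A. M. (1996). On the functional equation related to the quantum three-body problem, *American Mathematical Society Translations, Series 2* **175**: 15–34.

Calogero, F. (1975). One-dimensional many-body problems with pair interactions whose exact ground-state wave function is of product type, *Lettere al Nuovo Cimento* **13**: 507–511.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions, *Journal of Econometrics* **34**: 305–334.

Dai, W., Ma, Y., Tong, T. and Zhu, L. (2015). Difference-based variance estimation in nonparametric regression with repeated measurement data, *Journal of Statistical Planning and Inference* **163**: 1–20.

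Frobenius, G. and Stickelberger, L. (1880). Ueber die Addition und Multiplication der elliptischen Functionen, *Journal für die reine und angewandte Mathematik* **88**: 146–184.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1**: 59–79.

Hall, P. and Yao, Q. (2003). Inference in components of variance models with low replication, *Annals of Statistics* **31**: 414–441.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Annals of Mathematical Statistics* **19**: 293–325.

Hsu, P. L. (1938). On the best unbiassed quadratic estimate of the variance, *Statistical Research Memoirs* **2**: 91–104.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average, *Sankhyā, Series A* **27**: 405–406.

Koshevnik, Y. A. and Levit, B. Y. (1976). On a non-parametric analogue of the information matrix, *Theory of Probability and Its Applications* **21**: 738–753.

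Kotlarski, I. (1967). On characterizing the gamma and the normal distribution, *Pacific Journal of Mathematics* **20**: 69–76.

Lukacs, E. (1970). *Characteristic Functions*, 2nd edn, London: Griffin.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions, *Annals of Statistics* **10**: 65–80.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations, *Econometrica* **16**: 1–32.

Sutherland, B. (1975). Exact ground-state wave function for a one-dimensional plasma, *Physical Review Letters* **34**: 1083–1085.

Tong, T., Ma, Y. and Wang, Y. (2013). Optimal variance estimation without estimating the mean function, *Bernoulli* **19**: 1839–1854.

Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th edn, Cambridge University Press.

Wu, P., Stute, W. and Zhu, L. (2012). Efficient estimation of moments in linear mixed models, *Bernoulli* **18**: 206–228.

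## Appendix 1: Proof of Theorem 2

All quantities in (11) depend on the data only through within-point residuals, so we may take $f=0$. The vector $\hat{\boldsymbol\beta}$ is bounded and independent of the $U_l$, which have mean zero. Hence the estimator is unbiased.

Let the error law be $G$ with $d(G,F)<1$, and compute the $h_l$ under $G$. Constants $C$ depend only on $m$ and $F$. Put $\boldsymbol h=(h_1,\ldots,h_b)^T$. Since $E\boldsymbol h=0$,

$$Q_G(\boldsymbol\beta):=-2\boldsymbol\beta^TE(S\boldsymbol h)+\boldsymbol\beta^TE(\boldsymbol h\boldsymbol h^T)\boldsymbol\beta=\mathrm{Var}_G(S-\boldsymbol\beta^T\boldsymbol h)-W_m(G).$$

Step (ii) minimizes the empirical version $\hat Q$ of $Q_G$, formed with the $\hat h_l$.

We have $|h_l|,|\hat h_l|\le2m$, and $\sup_y|\hat h_l(y)-h_l(y)|$ has $L^2$ norm at most $2m^2n_0^{-1/2}$. By the Cauchy–Schwarz inequality, each coefficient of $\hat Q-Q_G$ has mean absolute value at most $Cn_0^{-1/2}$. Therefore

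$$E\sup_{\|\boldsymbol\beta\|\le b}|\hat Q(\boldsymbol\beta)-Q_G(\boldsymbol\beta)|\le Cb^4n_0^{-1/2}.$$

By the decomposition of Hoeffding (1948), $U_l=N^{-1}\sum_{i>n_0}h_l(\boldsymbol Y_i)+\rho_l$. Here $E\rho_l^2\le CN^{-2}$, and $\rho_l$ is uncorrelated with every square-integrable function of a single $\boldsymbol Y_i$. Conditioning on the first $n_0$ points gives

$$NE(\hat\sigma_{\rm tr}^2-\sigma_G^2)^2\le W_m(G)+EQ_G(\hat{\boldsymbol\beta})+Cb^3/N.$$

Fix a sequence $\boldsymbol\beta$ with finitely many nonzero terms. It is feasible in step (ii) for large $n$. The right side is then at most $\mathrm{Var}_G(S-\boldsymbol\beta^T\boldsymbol h)+o(1)$, uniformly in $G$.

This variance is continuous in $G$, so $\mathcal R(\hat\sigma_{\rm tr}^2,F)\le\mathrm{Var}_F(S-\boldsymbol\beta^T\boldsymbol h)$. The infimum over $\boldsymbol\beta$ is $V_m(F)$, because rational matrices are dense in $\mathcal M$ and $T\mapsto h_T$ is continuous in $L^2$. This proves the theorem.

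The argument also exhibits $V_m$ as an infimum of continuous functions, so $V_m$ is upper semicontinuous.

## Appendix 2: Proof of Theorem 3

For $m=2$ every $T\in\mathcal M$ is symmetric, so $\mathcal C=\{0\}$ and $V_2=W_2$. Assume from now on that $m\ge3$.

The set $D=\{x:\phi(x)\ne0\}$ is open and symmetric, and it contains some interval $(-\delta,\delta)$. Let $\Omega=H\cap D^m$. Let $u$ be a real square-integrable function of $\boldsymbol R$ with mean zero, symmetric in the coordinates. Define

$$\hat u(t)=E(ue^{\mathrm it^T\boldsymbol\varepsilon})\ \text{ on } H,\qquad L=\hat u/\Phi\ \text{ on }\Omega.$$

Both functions are symmetric, of class $C^2$, and zero at the origin. Short vectors and small matrices are padded with zeros. Consider the representation

$$\hat u(t)=\sum_j\mu(t_j)\prod_{l\ne j}\phi(t_l),\qquad t\in H. \tag{13}$$

**Lemma 1.** *(i) If (13) holds for some function $\mu$, then $u\perp\mathcal C$.*

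*(ii) If $u\perp\mathcal C$, there is a $C^2$ function $g$ with $g(0)=0$ such that $L(t)=\sum_jg(t_j)$ for all $t\in H$ with $\max_j|t_j|<\delta$.*

*(iii) If $u\perp\mathcal C$ and $D$ is dense, then (13) holds with $\mu\in C^2(\mathbb R)$ and $\mu(0)=0$.*

*Proof.* (i) By (9),

$$E(uh_T)=\sum_a\hat u(r_a)\prod_{a'\ne a}\Phi(r_{a'})-\sum_a\hat u(c_a)\prod_{a'\ne a}\Phi(c_{a'}).$$

Under (13), both sums equal $\sum_{a,j}\mu(T_{aj})\prod_{(a',l)\ne(a,j)}\phi(T_{a'l})$.

(ii) If $u\perp\mathcal C$ and all entries of $T$ lie in $D$, the same formula gives

$$\sum_aL(r_a)=\sum_aL(c_a). \tag{14}$$

For the matrix with rows $t$, $-s$ and $s-t$, this reads

$$L(t)+L(-s)+L(s-t)=\sum_jL(t_j,-s_j,s_j-t_j). \tag{15}$$

Differentiate in $s$ at $s=0$, along a direction $v\in H$. The gradient of $L$ at the origin vanishes by symmetry. After replacing $t$ by $-t$, we find that the derivative of $L$ at $t$ along $v$ is $\sum_jv_j\gamma(t_j)$, where

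$$\gamma(x)=\frac{\partial}{\partial y}L(-x,-y,x+y)\Big|_{y=0}.$$

Integrating along the segment from $0$ to $t$ proves (ii), with $g(x)=\int_0^x\gamma$.

(iii) For $x,y\in D$ with $|x-y|<\delta$, set

$$J(x,y)=L(x,-y,y-x)-L(y,-y,0)-g(y-x).$$

Let $x,y,z\in D$ be at mutual distances below $\delta$. Apply (14) and part (ii) to

$$\begin{pmatrix}x&-y&y-x\\-z&y&z-y\\z-x&0&x-z\end{pmatrix}.$$

The result is $J(x,y)+J(y,z)=J(x,z)$.

Define $\tilde g(x)$ by summing $J$ along a monotone chain in $D$ from $0$ to $x$, with steps shorter than $\delta$. Such chains exist by density, and refining a chain does not change the sum. Thus $\tilde g(0)=0$ and $\tilde g(x)-\tilde g(y)=J(x,y)$. In particular $\tilde g\in C^2(D)$.

Let $s,t\in\Omega$ with $\max_j|s_j-t_j|<\delta$. Subtracting from (15) its special case $t=s$ gives

$$L(t)-L(s)=\sum_jJ(t_j,s_j).$$

So $L(t)-\sum_j\tilde g(t_j)$ takes the same value at any two such points. It vanishes on $\Omega$, since $\Omega$ is dense in $H$. Hence (13) holds on $\Omega$ with $\mu=\phi\tilde g$.

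Given $x_0\in\mathbb R$, choose $y\in D$ with $-x_0-y\in D$. For $x\in D$ near $x_0$,

$$\mu(x)=\frac{\hat u(x,y,-x-y)}{\phi(y)\phi(-x-y)}-\phi(x)\{\tilde g(y)+\tilde g(-x-y)\}.$$

The right side is $C^2$ near $x_0$. Thus $\mu$ extends to a $C^2$ function on $\mathbb R$, and (13) holds on $H$ by continuity. ∎

Now take $u=S-\sigma^2$. Then $V_m=W_m$ if and only if $u\perp\mathcal C$. By (4),

$$L(t)=-\sigma^2-\frac1m\sum_j\frac{\phi''(t_j)}{\phi(t_j)}+\frac{\{\sum_j\psi'(t_j)\}^2-\sum_j\psi'(t_j)^2}{m(m-1)}.$$

By Lemma 1, equality implies (12) near the origin with $B\in C^2$. Conversely, equality holds if $\phi$ has no zeros and (12) holds on all of $H$.

We use two facts about analytic characteristic functions (Lukacs 1970, Section 7.1). If $\phi$ is analytic near zero, the moment generating function $M$ is finite near zero and determines $F$. Moreover, $M$ is analytic in the vertical strip over its interval of finiteness and is singular at each finite endpoint of that interval.

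**Necessity for $m\ge4$.** Apply $(\partial_1-\partial_2)(\partial_3-\partial_4)$ to (12). This gives

$$\{\psi''(t_1)-\psi''(t_2)\}\{\psi''(t_3)-\psi''(t_4)\}=0.$$

At $t=(x,0,-x,0)$ it reads $|\psi''(x)-\psi''(0)|^2=0$. Hence $F$ is normal.

**Necessity for $m=3$.** The published solutions of (12) assume more smoothness than four moments provide, so we argue directly.

*Step 1: a differential equation.* Put $v=\psi''+\sigma^2$, which is $C^2$ with $v(0)=0$. Apply $(\partial_y-\partial_z)(\partial_x-\partial_z)(\partial_x-\partial_y)$ to (12), with $t=(x,y,z)$. The right side is annihilated, and we obtain

$$v'(x)\{v(y)-v(z)\}+v'(y)\{v(z)-v(x)\}+v'(z)\{v(x)-v(y)\}=0. \tag{16}$$

Write $a(x)=v(x)$, $\bar a(x)=v(-x)=\overline{v(x)}$, $c_1=v'(0)$ and $c_2=v''(0)$. Evaluate (16), and its derivative along $\partial_x-\partial_z$, at $(x,-x,0)$:

$$(a\bar a)'=-c_1(a-\bar a),\qquad a''\bar a+a'\bar a'+2c_1a'+c_1\bar a'=c_2(a-\bar a).$$

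If $c_1=0$, then $|a|^2=0$ and $F$ is normal. Suppose that $c_1\ne0$, so that $a(x)\ne0$ for small $x>0$.

The first equation says that $a'=c_1+sa$ and $\bar a'=-c_1-s\bar a$ for a common $C^1$ function $s$. The second then becomes

$$s'a\bar a=(c_2-c_1s)(a-\bar a)=(s-\lambda_0)(a\bar a)',\qquad\lambda_0=c_2/c_1.$$

Thus $s=\lambda_0+\theta_0a\bar a$ for a constant $\theta_0$, and

$$a'=c_1+\lambda_0a+\theta_0a^2\bar a,\qquad \bar a'=-c_1-\lambda_0\bar a-\theta_0a\bar a^2.$$

Reflection exchanges these two equations, so they also hold for small $x\le0$. Solutions of a polynomial system are analytic. Hence $M$ is finite near zero.

Put $K=\log M$ and $P(z)=K''(z)-\sigma^2=-v(-\mathrm iz)$. Then

$$P'(z)=\kappa_3+\lambda P(z)+\theta P(z)^2P(-z), \tag{17}$$

where $\kappa_3\ne0$ is the third cumulant and $\lambda=P''(0)/\kappa_3$ is real.

*Step 2: the case $\theta=0$.* Here $K''(z)=\sigma^2+\kappa_3z$ if $\lambda=0$, and $K''(z)=\tau_0+(\kappa_3/\lambda)e^{\lambda z}$ for a constant $\tau_0$ otherwise. So $M$ is entire, and $K''>0$ on $\mathbb R$. This excludes $\lambda=0$ and forces $\tau_0\ge0$ and $\kappa_3/\lambda>0$. We obtain the family (5).

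*Step 3: the case $\theta\ne0$.* By (17), the function

$$\kappa_3\{P(z)+P(-z)\}+\lambda P(z)P(-z)+\tfrac12\theta P(z)^2P(-z)^2$$

has derivative zero, so it vanishes. Squaring (17) therefore gives

$$(P')^2=(\kappa_3+\lambda P)^2-2\theta\kappa_3P^3.$$

The nonconstant solutions of such an equation are affine functions of a translate of a Weierstrass function (Whittaker & Watson 1927, Chapter 20). Hence

$$K''(z)=\alpha\wp(z-z_0)+c_0,\qquad\alpha\ne0. \tag{18}$$

Here $\wp$ belongs to a discrete group $\Lambda\subset\mathbb C$ of rank at most two, the lower ranks giving the trigonometric and rational degenerations. In every case $\wp(z)=\wp(z')$ if and only if $z\equiv\pm z'$ modulo $\Lambda$. Also $z_0\notin\Lambda$.

Equation (17) persists under continuation. At $z_0$, the function $P$ has a double pole and $P'$ a triple pole, so $P(-z_0)=0=P(0)$. Thus $\wp(2z_0)=\wp(z_0)$, and $3z_0\in\Lambda$.

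Since $K''$ is real on the real axis, $\bar z_0\equiv z_0$. Hence $z_0\equiv-2z_0\equiv-(z_0+\bar z_0)$, and we may take $z_0$ real. It follows that $\Lambda\cap\mathbb R=\omega\mathbb Z$ for some $\omega>0$. After changing the sign of $\varepsilon$ if necessary, $z_0=\omega/3$.

*Step 4: positivity.* The function $K$ continues analytically along $(-2\omega/3,\omega/3)$, so $M$ is finite there. Positivity of $K''$ near $\omega/3$ gives $\alpha>0$.

In the vertical strip over this interval, $(M'/M)'$ equals the right side of (18). Its poles are the zeros of $M$, and their leading coefficients are negative. Since $\alpha>0$, the strip contains no point of $z_0+\Lambda$. Every element of $\Lambda$ therefore has real part in $\omega\mathbb Z$, so that

$$\Lambda=\omega\mathbb Z\quad\text{or}\quad\Lambda=\omega\mathbb Z+\mathrm i\omega'\mathbb Z.$$

In the first case, rescale $\varepsilon$ so that $\omega=\pi$. Up to an additive constant, $K''(z)=\alpha/\cos^2(z+\pi/6)$.

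In the second case, rescale so that $\omega'=2\pi$, and put $q=e^{-\omega/3}$. Up to a constant, $\wp(w)=\sum_{l\in\mathbb Z}[4\sinh^2\{(w-l\omega)/2\}]^{-1}$. Hence, up to a constant,

$$K''(z)=\alpha\sum_{l\ge0}\left\{\frac{q^{3l+1}e^z}{(1-q^{3l+1}e^z)^2}+\frac{q^{3l+2}e^{-z}}{(1-q^{3l+2}e^{-z})^2}\right\}.$$

These are the second logarithmic derivatives of (6) and (7). Thus $\phi(x)=e^{-\tau_0x^2/2}Ee^{\mathrm ix(X-EX)}$ for a real $\tau_0$. The logarithm of the modulus of the last factor is $O(|x|)$, so $|\phi|\le1$ forces $\tau_0\ge0$. Hence $F\in\mathcal E$.

**Sufficiency.** For normal laws the left side of (12) is zero. Let $m=3$ and $F\in\mathcal E$, and take $z_1+z_2+z_3=0$.

Call a function additive if it has the form $\sum_jB(z_j)$. We must show that $\{\sum_jK'(z_j)\}^2$ is additive. This property is unaffected by scaling $\varepsilon$ or by adding an affine function to $K'$.

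For (5), it follows from $(\sum_je^{z_j})^2=\sum_j(e^{2z_j}+2e^{-z_j})$.

For (7), $K'(z)=-\alpha\zeta(z-\omega/3)$ up to an affine function, where $\zeta$ is the Weierstrass zeta function. The Frobenius–Stickelberger identity states that

$$\Big\{\sum_j\zeta(w_j)\Big\}^2=\sum_j\wp(w_j)\quad\text{if }w_1+w_2+w_3=0.$$

Apply it at $(z_1-\omega/3,\,z_2-\omega/3,\,z_3+2\omega/3)$, noting that $\zeta(w+\omega)-\zeta(w)$ is constant.

For (6), use in the same way $(\sum_j\cot w_j)^2=\sum_j\csc^2w_j-1$. Setting $z_j=\mathrm it_j$ gives (12) on all of $H$, and the proof is complete.

## Appendix 3: Proof of Theorem 4

By (3), $\mathcal R(\hat\sigma^2,\cdot)$ is upper semicontinuous. It therefore suffices to bound the risk at laws approaching $F$.

**Lemma 2.** *Let the error law be $G\in\mathcal F$, and let $w\in L^2(G)$ have mean zero. Suppose that $w^*=E\{\sum_jw(\varepsilon_j)\mid\boldsymbol R\}$ is not zero. Then every sequence of estimators satisfies*

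$$\mathcal R(\hat\sigma^2,G)\ge\{E(Sw^*)\}^2/E(w^{*2}). \tag{19}$$

*Proof.* By continuity we may assume that $w$ is bounded. Let $G_\theta$ be the centred version of $(1+\theta w)\,dG$, with variance $v(\theta)$. Then $d(G_\theta,G)\to0$ as $\theta\to0$, and (4) gives $v'(0)=E\{\varepsilon^2w(\varepsilon)\}=E(Sw^*)$.

The law of $\boldsymbol R$ under $G_\theta$ has density $E[\prod_j\{1+\theta w(\varepsilon_j)\}\mid\boldsymbol R]$ relative to its law under $G$. This is a polynomial in $\theta$ with bounded coefficients. Its Fisher information $I_R(\theta)$ is continuous near zero, with $I_R(0)=E(w^{*2})$.

Fix $n$ and a smooth prior $\pi$ on $[-\theta_0,\theta_0]$ that vanishes at the endpoints and has finite Fisher information $I_\pi$. Clip the estimator to the range of $v$ on this interval. Draw the $f(x_i)$ independently from $N(0,A^2)$.

Replacing $\bar Y_i$ by an independent $N(0,A^2)$ variable changes the law of the $i$th group by at most $E|\bar\varepsilon|/A$ in total variation. Letting $A\to\infty$ shows that the maximal MSE is at least the Bayes risk based on the residuals alone. By the van Trees inequality (Gill & Levit 1995), that risk is at least

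$$\frac{(\int v'\,d\pi)^2}{n\int I_R\,d\pi+I_\pi}.$$

Multiply by $n$, let $n\to\infty$, and then let $\theta_0\to0$. ∎

Let $u$ be the residual of $S-\sigma^2$ after projection onto $\mathcal C$. Permuting the rows and columns of $T$ simultaneously permutes the arguments of $h_T$. So $\mathcal C$ is permutation invariant and $u$ is symmetric. Also $E(u^2)=E(Su)=V_m(F)$, which we may assume to be positive. We show that, after slight smoothing, $u$ becomes a score $w^*$.

Write $F_1=F$, and let $F_2$ be the law of $\varepsilon_1-\varepsilon_2$. For $m\ge3$, take $\mu$ from Lemma 1(iii).

**Lemma 3.** *For every compactly supported $C^4$ function $\chi$, the product $\chi\mu$ is a finite sum of functions of the form*

$$\beta(x)\int e^{\mathrm ixz}\nu(z)\,F_k(dz), \tag{20}$$

*where $k\in\{1,2\}$, $\nu\in L^2(F_k)$, and $\beta$ is $C^4$ with compact support.*

*Proof.* By a partition of unity, we may assume that $\chi$ is supported in a small neighbourhood of a point $x_0$. Since $D$ is open and dense, there is a smooth compactly supported $\rho$ such that

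$$A_1(x)=\int\phi(y)\phi(-x-y)\rho(y)\,dy$$

is nonzero near $x_0$. Integrate (13) at $t=(x,y,-x-y)$ against $\rho(y)\,dy$. With $\hat\rho(z)=\int e^{\mathrm iyz}\rho(y)\,dy$, this gives

$$E\{u\,\hat\rho(\varepsilon_2-\varepsilon_3)e^{\mathrm ix(\varepsilon_1-\varepsilon_3)}\}=A_1(x)\mu(x)+A_2(x)\phi(x),$$

where

$$A_2(x)=\int\mu(y)\phi(-x-y)\{\rho(y)+\rho(-x-y)\}\,dy.$$

Both $A_1$ and $A_2$ are $C^4$, because $\phi$ is. Conditioning on $\varepsilon_1-\varepsilon_3$ writes the left side as $\int e^{\mathrm ixz}\nu(z)F_2(dz)$ with $\nu\in L^2(F_2)$. Solving for $\mu$ proves the lemma. ∎

**Proof for $m\ge3$.** Let $\xi$ have density proportional to $\sum_{l=-1}^1\{\sin(x-l)/(x-l)\}^6$. This density is symmetric and lies between two positive multiples of $(1+x^2)^{-3}$. Its characteristic function has compact support.

For $0<\lambda<1$, let $p_\lambda$ be the density of $\lambda\xi$. Add to each $\varepsilon_j$ an independent copy of $\lambda\xi-B_\lambda\varepsilon'$, where $B_\lambda$ is Bernoulli with mean $\lambda$, $\varepsilon'$ has law $F$, and the three variables are independent. The characteristic function $\chi$ of the added variable is $C^4$ with compact support. The new errors $\varepsilon_j^\lambda$ have a law $G_\lambda\in\mathcal F$ with density

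$$\eta_\lambda=(1-\lambda)\,p_\lambda*F_1+\lambda\,p_\lambda*F_2,$$

and $d(G_\lambda,F)\to0$ as $\lambda\to0$.

Each term (20) is the Fourier transform of $\check\beta*(\nu F_k)$, where $\check\beta$ is the inverse transform of $\beta$. By Plancherel's theorem, $\int|\check\beta|^2/p_\lambda<\infty$. The Cauchy–Schwarz inequality gives

$$\int\frac{|\check\beta*(\nu F_k)|^2}{p_\lambda*F_k}\le\int|\nu|^2\,dF_k\int\frac{|\check\beta|^2}{p_\lambda}<\infty.$$

Consequently $\chi\mu$ is the Fourier transform of $w\eta_\lambda$ for some $w\in L^2(G_\lambda)$. This $w$ has mean $\mu(0)=0$.

Multiplying (13) by $\prod_j\chi(t_j)$ yields

$$E(ue^{\mathrm it^T\boldsymbol\varepsilon^\lambda})=E\Big\{\sum_jw(\varepsilon_j^\lambda)e^{\mathrm it^T\boldsymbol\varepsilon^\lambda}\Big\},\qquad t\in H.$$

By uniqueness of Fourier transforms, $w^*=E(u\mid\boldsymbol R^\lambda)$, where $\boldsymbol R^\lambda$ is the new residual vector. This is real, so we may replace $w$ by its real part.

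It follows that $E(w^{*2})\le V_m(F)$. The new sample variance $S^\lambda$ satisfies $E(S^\lambda\mid\boldsymbol\varepsilon)=S+\text{constant}$, so $E(S^\lambda w^*)=E(Su)=V_m(F)$. Lemma 2 gives $\mathcal R(\hat\sigma^2,G_\lambda)\ge V_m(F)$. Now let $\lambda\to0$.

**Proof for $m=2$.** Here $u=(\varepsilon_1-\varepsilon_2)^2/2-\sigma^2$. If $\phi$ has no zeros, then $\mu(x)=\hat u(x,-x)/\{2\phi(-x)\}$ satisfies (13), and $\chi\mu$ has the form (20). The preceding argument applies unchanged.

For general $F$, mix $F$, the point mass at zero and the standard exponential law in proportions $1:a_1:a_2$, with $a_1,a_2>0$. The characteristic function of the mixture vanishes at $x$ only if $x\ne0$ and

$$\phi(x)+a_1+a_2/(1-\mathrm ix)=0.$$

This equation determines $(a_1,a_2)$ as a $C^1$ function of $x$. The pairs that produce a zero therefore form a null set in the plane. After centring, we obtain laws converging to $F$ whose characteristic functions have no zeros. The continuity of $W_2$ completes the proof.

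## Appendix 4: Proof of Theorem 5

When $I<\infty$, let $\eta$ be the density of $F$ and put $\ell=-\eta'/\eta$, so that $E\{\varepsilon\ell(\varepsilon)\}=1$. Set $e(x)=x-\ell(x)/I$, or $e(x)=x$ if $I=\infty$. In both cases $Ee(\varepsilon)^2=\sigma^2-1/I$.

**Proof of (i).** The difference $W_m-V_m$ is the supremum of $\{E(Sh)\}^2/E(h^2)$ over symmetric real finite combinations $h$ of the functions (9).

For every real $x$, formula (9) shows that $\sum_jE(h_T\mid\varepsilon_j=x)=0$, since the row and column terms cancel entry by entry. Hence $Eh(x,\varepsilon_2,\ldots,\varepsilon_m)=0$ for all $x$.

Put $h^{(2)}(x,y)=Eh(x,y,\varepsilon_3,\ldots,\varepsilon_m)$. By (4) and the Hoeffding decomposition,

$$E(Sh)=-E\{\varepsilon_1\varepsilon_2h^{(2)}(\varepsilon_1,\varepsilon_2)\},\qquad E(h^2)\ge\binom m2E\{h^{(2)}(\varepsilon_1,\varepsilon_2)^2\}.$$

Translation invariance gives $Eh(x,\varepsilon_2+s,\ldots,\varepsilon_m+s)=0$ for all $s$. If $I<\infty$, differentiating at $s=0$ and integrating by parts gives $E\{h^{(2)}(x,\varepsilon)\ell(\varepsilon)\}=0$.

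We may therefore replace $\varepsilon_1\varepsilon_2$ by $e(\varepsilon_1)e(\varepsilon_2)$ in $E(Sh)$. The Cauchy–Schwarz inequality proves (i).

**Proof of (ii).** Let $\varphi(y_1,y_2,y_3)$ be a real symmetric finite combination of the functions $e^{\mathrm it^Ty}-\Phi(t)$, where $t\in D^3$ has sum zero. For $m\ge6$, let $h$ be the average of

$$\varphi(\varepsilon_{j_1},\varepsilon_{j_2},\varepsilon_{j_3})\,\varphi(\varepsilon_{j_4},\varepsilon_{j_5},\varepsilon_{j_6})$$

over distinct indices.

Let $u$ be the projection residual of Appendix 3. Then $E(uh)$ is a combination of terms $\Phi(t)\Phi(s)\{L(t,s)-L(t)-L(s)\}$, which vanish by Lemma 1(iii). Hence

$$W_m-V_m=E(S-\sigma^2-u)^2\ge\{E(Sh)\}^2/E(h^2).$$

Put $a(x)=E\varphi(x,\varepsilon_2,\varepsilon_3)$, and suppose that $Ea^2>0$. The U-statistic $h$ has zero first projection, and $h^{(2)}(x,y)=18a(x)a(y)/\{m(m-1)\}$. Therefore

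$$E(Sh)=-\frac{18\{E(\varepsilon a)\}^2}{m(m-1)},\qquad E(h^2)=\frac{162(Ea^2)^2}{m(m-1)}+O(m^{-3}).$$

It follows that

$$\liminf_{m\to\infty}\,m(m-1)(W_m-V_m)\ge2\big[\{E(\varepsilon a)\}^2/Ea^2\big]^2.$$

In view of (i), it remains to show that $e$ lies in the $L^2(F)$ closure of the linear space of functions $a$.

Let $w\in L^2(F)$ have mean zero and be orthogonal to every $a$. Then $\gamma(x)=E\{w(\varepsilon)e^{\mathrm ix\varepsilon}\}/\phi(x)$ satisfies

$$\gamma(t_1)+\gamma(t_2)+\gamma(t_3)=0$$

whenever $t\in D^3$ has sum zero. This is Cauchy's equation, so $\gamma(x)=\mathrm icx$ near zero. Chains with short steps in the dense set $D$ extend the formula to all of $D$.

Thus $E\{w(\varepsilon)e^{\mathrm ix\varepsilon}\}=\mathrm icx\phi(x)$ on $\mathbb R$. In other words, $wF$ is $-c$ times the distributional derivative of the measure $F$. Either $w=0$, or $I<\infty$ and $w=c\ell$. In both cases $w\perp e$, as required.

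**Proof of (iii).** First let $\varepsilon=\pm1$. The projection residual has the form $u=\sum_{k\ge1}c_ke_k(\boldsymbol\varepsilon)$, where the $e_k$ are the elementary symmetric polynomials. The real part of $L(t_1,t_2,t_3)$ is

$$-c_2\,e_2(\tan t_1,\tan t_2,\tan t_3).$$

Since $\psi'=-\tan$, Lemma 1(ii) would give (12) with $m=3$ if $c_2\ne0$. By Step 1 of Appendix 2, this is impossible for a nonnormal law with zero third cumulant. So $c_2=0$.

By (4), $S-1$ is a multiple of $e_2(\boldsymbol\varepsilon)$. Hence $V_m=E(Su)=0$, while $W_m>0$. The claim follows because $V_m$ is upper semicontinuous and $W_m$ is continuous.

## Appendix 5: Proof of Theorem 6

The pooled estimator is a weighted average of independent sample variance estimators, one for each group size $k\ge2$. The limiting weights $w_k$ are proportional to $p_k(k-1)$. Its local risk is $\sum w_k^2W_k(F)/p_k$, where the sum is over $k\ge2$ with $p_k>0$.

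Suppose that $F$ is not normal. Some $k\ge3$ has $p_k>0$. If $V_k(F)<W_k(F)$, replace the component of size $k$ by its transposition estimator. By Theorem 2, the components remain independent and unbiased, and the local risk strictly decreases.

Otherwise $F\in\mathcal E$ by Theorem 3. A nonnormal infinitely divisible law has a positive fourth cumulant $\kappa_4$. Hence

$$(k-1)W_k(F)=2\sigma^4+\kappa_4(k-1)/k$$

is strictly increasing in $k$. The weights $w_k$ therefore differ from the optimal weights, which are proportional to $p_k/W_k(F)$. Reweighting strictly decreases the local risk.

Finally, suppose that $F$ is normal. Apply the argument of Lemma 2 to the family $N(0,\sigma^2+\theta)$. At $\theta=0$ the residuals carry Fisher information $\sum_i(m_i-1)/(2\sigma^4)$. This gives the lower bound $2\sigma^4/\sum_kp_k(k-1)$, which equals the local risk of $\tilde\sigma_1^2$. ∎
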